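# Last Actions Suffice: Unbiased Batch Imitation of Stochastic Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Support matching reduces imitation learning to one call to a reinforcement learning solver with an indicator reward. Its guarantees require a deterministic expert, which seems unavoidable because the solver may return a deterministic policy. We show that, for expected regret, one change removes this requirement: reward only the *most recent* action at each state. The reason is an exact identity. In any finite MDP with an irreducible expert chain, the policy cloned from the last $k$ actions at each state has, in expectation, the expert's steady-state distribution. This holds for every $k\ge1$, and the clone suffers no covariate shift under any loss. For average reward, we obtain a guarantee for a single solver call with a stochastic expert, and show that replaying last actions is optimal among model-free learners of deterministic policies. For discounted reward, with $S$ states, $A$ actions and $N$ episodes, replaying last actions has normalised expected regret at most $S/(eN)$. The rule is minimax optimal up to the factor $(1-1/S)(1-1/A)$.

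## 1 Introduction

Demonstrations are often the most practical way to specify sequential behaviour. Imitation learning (IL) turns them into a policy without a hand-designed reward, and batch IL does so without new interaction. Two properties are desirable in a batch method. It should be simple, ideally needing one call to a reinforcement learning (RL) solver. It should also accept experts who do not always act alike in the same state.

Support matching has the first property. The ILBRL algorithm of Smith et al. (2023), following Wang et al. (2019) and Ciosek (2022), assigns reward one to every demonstrated state-action pair and calls a batch solver once. Both Smith et al. and Ciosek argue that the second property is out of reach, since a fixed reward always admits a deterministic optimal policy.

Their argument shows that an individual output need not be close to the expert. However, the reward is built from random data, so the output is random too. Can one call with an indicator reward match a stochastic expert *in expectation*, whatever the true reward and the dynamics?

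The obvious attempt is to keep one independently sampled expert action per state. This fails as soon as states can recur, because a sampled action is then repeated forever. The right sampling weights depend on the unknown dynamics and couple all the states. We show that the expert's trajectory supplies these weights, provided that it is read backwards.

**Contributions** We prove that cloning the last $k$ actions at each state is exactly unbiased for the steady-state distribution. The clone's expected loss under its own distribution equals the supervised loss under the expert's (Theorem 1). We also characterise the recency weightings that are unbiased.

We then bound the expected regret of ILBRL with a last-action reward, for stochastic experts and with no dependence on the number of actions. Without a solver, the regret is at most the probability that the data miss a state, and we give a matching lower bound (Theorem 2).

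Finally, we determine the minimax expected regret in discounted MDPs, including its leading constant (Theorem 3). In this sense stochastic experts are no harder to imitate than deterministic ones, even for a learner that stores one action per state.

## 2 Preliminaries

**Markov Decision Processes** An MDP has $S$ states, $A$ actions, transition kernel $P$ and initial distribution $P_0$. Rewards take values in $[0,1]$. Policies are stationary and may be stochastic. A policy $\pi$ induces a transition matrix $P_\pi$ and a long-run (Cesàro) state-action distribution $\rho_\pi$. We use the same symbol for its state marginal. The average reward is $\mu_\pi=\mathbb E_{\rho_\pi}[r]$.

For a discount $\gamma<1$, an *episode* starts from $P_0$ and stops with probability $1-\gamma$ after each action. The law $d_\pi$ of its final state-action pair is the normalised discounted occupancy measure.

**Imitation Learning** The expert $\pi_E$ may be stochastic, and we abbreviate $\rho_E=\rho_{\pi_E}$ and $d_E=d_{\pi_E}$. For average reward, the dataset $D_E=(s_i,a_i)_{-n\le i\le-1}$ is a stationary expert trajectory, and $s_0$ is the state it reaches. The expected regret of a learned policy $\hat\pi$ is
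$$
\operatorname{Reg}(\hat\pi):=\sup_r\big(\mu_{\pi_E}-\mathbb E\,\mu_{\hat\pi}\big)=\|\mathbb E\rho_{\hat\pi}-\rho_E\|_{TV}.
$$
For discounted reward, $D_E$ is the concatenation of $N$ independent episodes, and $\operatorname{Reg}_\gamma(\hat\pi):=\|\mathbb E d_{\hat\pi}-d_E\|_{TV}$. In both cases $U$ is the set of states at which $D_E$ records no action.

**Mixing Time** We write $t$ for the least positive integer with $\max_s\|P_{\pi_E}^t(s,\cdot)-\rho_E\|_{TV}\le1/4$.

**Spanning Trees** A tree rooted at $x$ assigns a parent to every other state so that following parents leads to $x$. Define
$$
T_x(\pi)=\sum_{\text{trees rooted at }x}\ \prod_{s\ne x}P_\pi(s,\operatorname{parent}(s)),\qquad Z(\pi)=\sum_xT_x(\pi).
$$
By the Markov chain tree theorem (Leighton & Rivest, 1986), $Z(\pi)>0$ exactly when $P_\pi$ has one recurrent class, and then $\rho_\pi(x)=T_x(\pi)/Z(\pi)$. By the matrix-tree theorem, $T_x(\pi)$ is the principal minor of $I-P_\pi$ that omits $x$. The function $T_x$ is *multi-affine*, meaning affine in each row $\pi(\cdot|s)$ separately, and it does not depend on row $x$.

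## 3 Imitation Learning from Last Actions

Our algorithm, Imitation Learning from Last Actions (ILLA), stores the expert data in a table in which later entries overwrite earlier ones. For a deterministic expert it coincides with ILBRL.

> **Algorithm 1** Imitation Learning from Last Actions
>
> **Input:** expert dataset $D_E$, exploration dataset $D_X$
>
> 1. For each $(s,a)\in D_E$, in temporal order, set $\operatorname{last}[s]\gets a$.
> 2. Set $\hat r(s,a)\gets\mathbf 1\{s\notin U,\ a=\operatorname{last}[s]\}$.
> 3. Return $\hat\pi\gets\operatorname{BatchRL}(D_E\cup D_X,\hat r)$.

We also study a version without a solver. A *last-action clone* is any policy that plays $\operatorname{last}[s]$ at every $s\notin U$.

## 4 Prior Work

**Behavioural Cloning** Ross & Bagnell (2010) showed how errors compound when the learner's state distribution departs from the expert's. The closest result to ours is by Rajaraman et al. (2020). For stochastic experts and horizon $H$, they bound the expected regret of cloning by $O(SH^2\log N/N)$, against a lower bound of $\Omega(SH^2/N)$. Their policies are indexed by time, so no learned action distribution is used twice in an episode. We treat recurring states and deterministic stationary outputs, and our discounted bound has no logarithm and a sharp constant. Our lower bounds use their idea of hiding the expert's action at unseen states. For high-probability guarantees, stochastic experts force the slower rate $N^{-1/2}$ (Foster et al., 2024).

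**Support Matching** Ciosek (2022) and Smith et al. (2023) prove that $O(St^3/\epsilon^2)$ expert transitions give total variation error $\epsilon$ at constant confidence. Both assume a deterministic expert.

**Splitting Policies** Feinberg & Rothblum (2012) compute mixtures of deterministic policies that reproduce the occupancy measure of a randomised policy in a given MDP. We sample such a mixture without knowing either the MDP or the policy.

**Random Trees** The last exits of a stationary chain form a weighted random spanning tree (Anantharam & Tsoucas, 1989; Broder, 1989; Aldous, 1990). Lemma 1 adapts their argument to actions and longer histories. The idea of removing the bias of a ratio by weighting samples with its determinantal denominator appears in regression (Dereziński et al., 2022). Here the demonstrator performs that weighting itself.

## 5 Theory of ILLA

Sections 5.1 and 5.2 use Assumptions 1–3 of the appendix. Section 5.3 uses only Assumption 1.

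### 5.1 Theory of Last-Action Cloning

Extend the stationary trajectory into the infinite past. Let $a_{s,1},a_{s,2},\dots$ be the actions taken at $s$ before time $0$, most recent first. For fixed window sizes $k=(k_s)$ with $k_s\ge1$, let
$$
\pi_k(\cdot|s)=\frac1{k_s}\sum_{j=1}^{k_s}\delta_{a_{s,j}}.
$$
We write $\sigma$ for the deterministic policy obtained when every $k_s=1$. Each $\pi_k$ is determined by an almost surely finite part of the past.

Let $\mathbb E'$ denote expectation when the $a_{s,j}\sim\pi_E(\cdot|s)$ are instead independent. This is the analogue for actions of the parallel sampling of Kearns & Singh (1998), and it is what reading a trajectory *forwards* produces. Reading backwards changes the law as follows.

**Lemma 1.** *For every state $x$ and bounded measurable function $F$ of the array $(a_{s,j})$,*
$$
\mathbb E\big[F\,\mathbf 1\{s_0=x\}\big]=\mathbb E'\big[F\,T_x(\sigma)\big]/Z(\pi_E).
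$$

The proof, in the appendix, finds the invariant law of the last few exits from each state. After symmetrising within windows, the resulting weight cancels the denominator of $\rho_{\pi_k}$.

**Theorem 1.** *For every $k$, the policy $\pi_k$ almost surely has one recurrent class, and the following hold.*

*(a) The clone's steady state is the posterior of the expert's location: $\Pr(s_0=x\mid\pi_k)=\rho_{\pi_k}(x)$.*

*(b) For every real-valued loss $\ell$,*
$$
\mathbb E\sum_s\rho_{\pi_k}(s)\,\ell\big(s,\pi_k(\cdot|s)\big)=\sum_s\rho_E(s)\,\mathbb E'\ell\big(s,\pi_k(\cdot|s)\big).
$$
*In particular, $\mathbb E\rho_{\pi_k}(s,a)=\rho_E(s,a)$ for all $s,a$.*

*(c) If $k\le k'$ coordinatewise, then $\mathbb E[\rho_{\pi_k}\mid\pi_{k'}]=\rho_{\pi_{k'}}$.*

Part (b) is the sense in which there is no covariate shift. Its left side is the loss on deployment, and its right side is the test loss of supervised learning from independent labels. By (c) and Jensen's inequality, enlarging a window never increases the expectation of a convex function of $\rho_{\pi_k}$, such as its distance from $\rho_E$.

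The return of $\sigma$ can have constant variance. Longer windows make each realised policy accurate while keeping the bias at zero.

**Corollary 1.** *For every reward,*
$$
\mathbb E(\mu_{\pi_k}-\mu_{\pi_E})^2\le\frac{t+1}{\min_sk_s},\qquad
\mathbb E\|\rho_{\pi_k}-\rho_E\|_{TV}^2\le2(t+1)(A-1)\sum_s\frac{\rho_E(s)}{k_s}.
$$

Merely favouring recent actions is not enough. The next result shows, for example, that exponential moving averages are biased.

**Proposition 1.** *Let $w_1,w_2,\ldots\ge0$ sum to one, and let $\pi^w(\cdot|s)=\sum_jw_j\delta_{a_{s,j}}$. Then $\mathbb E\rho_{\pi^w}=\rho_E$ for every MDP and expert if and only if $w$ is uniform on a finite set containing $1$.*

### 5.2 Bounding the Average-Reward Regret

A finite dataset reveals $\sigma$ only outside $U$, and the solver may also deviate from it. This matters because $\sigma$ can mix far more slowly than the expert. We measure its sensitivity by Kemeny's constant,
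$$
\kappa(\pi)=1+\sum_{i\ge2}\frac1{1-\lambda_i},
$$
where $\pi$ has one recurrent class and $\lambda_1=1,\lambda_2,\dots,\lambda_S$ are the eigenvalues of $P_\pi$.

**Lemma 2.** *Almost surely, every policy $\pi$ satisfies*
$$
\|\rho_\pi-\rho_\sigma\|_{TV}\le\kappa(\sigma)\,\rho_\pi\{(s,a):a\ne\sigma(s)\}.
$$
*Moreover, $\mathbb E\kappa(\sigma)\le\kappa(\pi_E)\le2St$.*

The second claim follows from the same cancellation as Theorem 1. Next, we control the unseen states. Let $c_n=\Pr(U\ne\emptyset)$ and $\rho_{\min}=\min_s\rho_E(s)$.

**Lemma 3.** *For $n\ge2$, we have $c_n\le2S\,2^{-n\rho_{\min}/(5t)}$ and $\mathbb E\rho_\sigma(U)\le5St\log_2(n)/n$.*

We can now answer the question from the introduction.

**Theorem 2.** *Let $n\ge2$.*

*(a) If the solver's average intrinsic reward falls short of the optimum by at most $\eta$ in expectation, then Algorithm 1 satisfies*
$$
\operatorname{Reg}(\hat\pi)\le\min\left\{c_n,\ St\sqrt{\frac{10\log_2n}{n}}\right\}+\sqrt{2St\,\eta}.
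$$

*(b) Every last-action clone satisfies $\operatorname{Reg}(\hat\pi)\le c_n$.*

*(c) Fix any irreducible transition matrix $Q$ and any learner that sees only $D_E$ and returns a deterministic policy. There are an MDP and an expert with $P_{\pi_E}=Q$ for which $\operatorname{Reg}(\hat\pi)\ge(1-1/A)c_n$.*

With a sufficiently accurate solver, expected regret $\epsilon$ therefore needs at most
$$
\min\left\{O\!\left(\frac t{\rho_{\min}}\log\frac S\epsilon\right),\ \tilde O\!\left(\frac{S^2t^2}{\epsilon^2}\right)\right\}
$$
expert transitions. The exploration data enter only through $\eta$. Parts (b) and (c) match up to the factor $1-1/A$ for every expert chain and sample size. We do not claim that the term $S^2t^2/\epsilon^2$ is optimal.

### 5.3 Bounding the Discounted Regret

We first transfer Theorem 1 to episodes. We allow the stopping probability to vary, because we will also apply the result to a conditioned MDP.

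**Lemma 4.** *Suppose that every state-action pair has a positive stopping probability. Let $v_\pi(s,a)$ be the expected number of visits to $(s,a)$ in an episode. If $\sigma$ is the last-action policy of an infinite past of independent expert episodes, then $\mathbb Ev_\sigma=v_{\pi_E}$.*

The remaining difficulty is that $\sigma$ and $U$ come from the same data. Those datasets that miss a state might be the ones whose clones visit it most. The next lemma rules this out. Let $p_u$ be the probability that an expert episode visits $u$.

**Lemma 5.** *Suppose $p_u<1$. Let $\tilde\sigma$ be the last-action policy of an infinite past of independent expert episodes, each conditioned to avoid $u$. Then, in the original MDP,*
$$
\mathbb E\,\Pr\nolimits_{\tilde\sigma}(\text{the episode visits }u)\le p_u.
$$

The proof applies Lemma 4 to a Doob transform of the MDP, where the correction term averages to a relative entropy.

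**Theorem 3.** *Let $\beta_N=\frac1{N+1}\big(\frac N{N+1}\big)^N$. For every discounted MDP and every stochastic expert, every last-action clone satisfies*
$$
\operatorname{Reg}_\gamma(\hat\pi)\le\sum_up_u(1-p_u)^N\le S\beta_N\le\frac S{eN}.
$$
*Conversely, if $N\ge S$, then every learner has $\operatorname{Reg}_\gamma(\hat\pi)\ge(1-1/A)(S-1)\beta_N$ on some instance. This holds even if the dynamics are known and the expert is deterministic.*

## 6 Exact Evaluation

We compare the methods on an MDP small enough for exact calculation. At state $x$ the expert chooses *stay* or *go* with equal probability. Staying remains at $x$, and going leads to $y$. State $y$ has reward one and always returns to $x$, which has reward zero. The two deterministic policies earn $0$ and $1/2$.

| Method | Expected average reward |
|---|---|
| Expert | $1/3$ |
| ILBRL, once all pairs are seen | $0$ or $1/2$, depending on tie-breaking |
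| First action at each state | $1/4$ |
| Cloning from all $n$ transitions | $1/3-(2/27+o(1))\,n^{-2}$ |
| Last action at each state, any $n\ge2$ | $1/3$ |

The last action at $x$ is *stay* exactly when the final recorded pair is $(x,\textit{stay})$, which has probability $1/3$. The clone thus earns $\frac23\cdot\frac12=\frac13$ in expectation. Ordinary cloning, computed in Appendix B, has lower variance but retains a bias that decays only polynomially.

## 7 Conclusions

A single solver call with an indicator reward can imitate a stochastic expert in expectation, provided that only the last action at each state is rewarded. Replaying those actions is unbiased once all states have been seen, and is minimax optimal under discounting. The optimal one-call rate for average reward before all states are seen remains open, as does the extension to function approximation.

## A Proofs

**Assumption 1.** The expert is a stationary Markov policy.

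**Assumption 2.** The expert's chain is irreducible. Wherever $t$ appears, it is also aperiodic.

**Assumption 3.** The expert trajectory is stationary.

No ergodicity is assumed of the learned policy. Assumption 3 can be dropped from Theorem 2(b) by discarding $b$ initial steps, which by coupling adds at most $2^{-\lfloor b/t\rfloor}$ to the bound.

We use standard facts about a policy $\pi$ with one recurrent class (Puterman, 1994, Chapter 8 and Appendix A). Let $R_z=(zI+I-P_\pi)^{-1}$. The deviation matrix
$$
\Gamma=\lim_{z\downarrow0}\big(R_z-z^{-1}\mathbf 1\rho_\pi^\top\big)
$$
satisfies $\Gamma\mathbf 1=0$, $\rho_\pi^\top\Gamma=0$ and $\operatorname{tr}\Gamma=\kappa(\pi)-1$. With $r_\pi(s)=\sum_a\pi(a|s)r(s,a)$, the function $h=\Gamma r_\pi$ solves $h=r_\pi-\mu_\pi+P_\pi h$.

For the expert, $P_{\pi_E}^t$ contracts total variation distances by at least one half. Since $h=\sum_{i\ge0}(P_{\pi_E}^ir_{\pi_E}-\mu_{\pi_E})$, this gives
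$$
\max h-\min h\le\sum_{i\ge0}2^{-\lfloor i/t\rfloor}=2t.\tag{1}
$$

### A.1 Theory of Last-Action Cloning

#### A.1.1 Proof of Lemma 1

Call $e=(s,a,s')$ an *exit* from $s$, with weight $\omega(e)=\pi_E(a|s)P(s'|s,a)$. Fix a depth $K$. A *configuration* consists of a position $x$ and, for each $s$, a list $(e_{s,1},\dots,e_{s,K})$ of exits from $s$. In one step, we draw an exit from $x$ with law $\omega$, put it at the top of the list at $x$, discard the bottom entry, and move along the drawn exit.

Call a configuration *admissible* if the top exits $e_{s,1}$, for $s\ne x$, form a tree rooted at $x$. Define
$$
\nu(c)=\frac{\mathbf 1\{c\text{ admissible}\}}{Z(\pi_E)}\prod_{s,j}\omega(e_{s,j}).
$$
Its total mass is $\sum_xT_x(\pi_E)/Z(\pi_E)=1$. We show that $\nu$ is invariant.

A step from $x$ to $y$ preserves admissibility, because the new top exits lead from every state to $x$ and then to $y$.

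Conversely, let $c'$ be admissible with position $y$. Its top exits, including the one from $y$, contain exactly one cycle, and this cycle passes through $y$. Consider a predecessor of $c'$ with position $x$. It is admissible exactly when $x$ lies on the cycle. The exit $e'_{x,1}$ must also lead to $y$. Hence $x$ is the state preceding $y$ on the cycle, with $x=y$ if the cycle is a loop.

The admissible predecessors $c_f$ are therefore obtained by removing $e'_{x,1}$ and appending an arbitrary exit $f$ from $x$ at the bottom. Thus
$$
\sum_f\nu(c_f)\,\omega(e'_{x,1})=\nu(c')\sum_f\omega(f)=\nu(c'),
$$
which proves invariance.

Start the configuration chain from $\nu$ at time $-M$. Its position follows $P_{\pi_E}$ and has an invariant law, so the drawn exits form a stationary expert trajectory. The configuration at time $0$ has law $\nu$. With probability tending to one as $M\to\infty$, every initial list entry has been discarded by then. Hence $\nu$ is the joint law of $s_0$ and the last $K$ exits from each state.

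Summing over the destinations of all exits gives
$$
\Pr\big(s_0=x,\ (a_{s,j})_{j\le K}\big)=\frac{T_x(\sigma)}{Z(\pi_E)}\prod_{s,\,j\le K}\pi_E(a_{s,j}|s).
$$
Since $K$ is arbitrary, this determines the law of the whole array. ∎

#### A.1.2 Proof of Theorem 1

Call $F$ *$k$-symmetric* if it is unchanged by permuting $a_{s,1},\dots,a_{s,k_s}$ at any state $s$. Such permutations preserve $\mathbb E'$. Given the array, independent uniform permutations make the rows of $\sigma$ independent, with means $\pi_k(\cdot|s)$. As $T_x$ is multi-affine, averaging Lemma 1 over these permutations gives, for bounded $k$-symmetric $F$,
$$
\mathbb E[F\,\mathbf 1\{s_0=x\}]=\mathbb E'[F\,T_x(\pi_k)]/Z(\pi_E).\tag{2}
$$
Summing over $x$ yields
$$
\mathbb EF=\mathbb E'[F\,Z(\pi_k)]/Z(\pi_E).\tag{3}
$$
Taking $F=\mathbf 1\{Z(\pi_k)=0\}$ shows that $\pi_k$ almost surely has one recurrent class.

The identity $Z(\pi)\rho_\pi(x)=T_x(\pi)$ also holds when $Z(\pi)=0$. Replacing $F$ by $F\rho_{\pi_k}(x)$ in (3) therefore gives
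$$
\mathbb E[F\rho_{\pi_k}(x)]=\mathbb E'[F\,T_x(\pi_k)]/Z(\pi_E).\tag{4}
$$
Comparing (2) and (4) proves (a).

For (b), take $F=\ell(x,\pi_k(\cdot|x))$ in (4). Under $\mathbb E'$, the factor $T_x(\pi_k)$ is independent of row $x$ and has mean $T_x(\pi_E)$. The right side is thus $\rho_E(x)\mathbb E'F$. Summing over $x$ gives the identity, and $F=\pi_k(a|x)$ gives unbiasedness.

For (c), let $G$ be any function of $\pi_{k'}$. Then $G\pi_k(a|x)$ is $k$-symmetric, so (4) gives
$$
\mathbb E[G\rho_{\pi_k}(x,a)]=\mathbb E'[G\,T_x(\pi_k)\pi_k(a|x)]/Z(\pi_E).
$$
The map $\pi\mapsto T_x(\pi)\pi(a|x)$ is multi-affine. Averaging over permutations of the $k'$-windows therefore replaces $k$ by $k'$ on the right. By (4) for $k'$, the result equals $\mathbb E[G\rho_{\pi_{k'}}(x,a)]$. ∎

#### A.1.3 Proof of Corollary 1

Take $h$ for the expert, and let $Ph(s,a)=\sum_{s'}P(s'|s,a)h(s')$. Put $q=r-\mu_{\pi_E}+Ph$ and $\alpha(s,a)=q(s,a)-h(s)$. Then $\alpha(s,\cdot)$ has mean zero under $\pi_E$. Stationarity of $\rho_\pi$ gives
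$$
\mu_\pi-\mu_{\pi_E}=\sum_s\rho_\pi(s)\sum_a\pi(a|s)\alpha(s,a).
$$
By Jensen's inequality and Theorem 1(b), the mean square for $\pi_k$ is at most $\mathbb E_{\rho_E}[\alpha^2]/\min_sk_s$. With expectations under $\rho_E$, we have $\mathbb Eh^2\ge\mathbb E(Ph)^2$, and so by (1),
$$
\mathbb E\alpha^2=\mathbb Eq^2-\mathbb Eh^2\le\operatorname{Var}(r)+2\operatorname{Cov}(r,Ph)\le\tfrac14+t.
$$

For the second claim, let $L=\sum_s\rho_\pi(s)\operatorname{KL}(\pi(\cdot|s)\|\pi_E(\cdot|s))$. Run $\pi$ and $\pi_E$ for $t+1$ actions, both from the state distribution $\rho_\pi$. The path laws have relative entropy $(t+1)L$. Under $\pi$, the final pair has law $\rho_\pi$. Under $\pi_E$, its law is within $\frac12\|\rho_\pi-\rho_E\|_{TV}$ of $\rho_E$. Pinsker's inequality and the triangle inequality give
$$
\|\rho_\pi-\rho_E\|_{TV}^2\le2(t+1)L.
$$
Now apply Theorem 1(b), using $\mathbb E'\operatorname{KL}\le\mathbb E'\chi^2\le(A-1)/k_s$ at state $s$. ∎

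#### A.1.4 Proof of Proposition 1

If $w$ is uniform on a finite set containing $1$, the proof of Theorem 1 applies with permutations of that set.

For the converse, take two states $x,y$. At $x$ the expert plays two actions with probabilities $1/3$ and $2/3$. Label them $\xi=2$ and $\xi=-1$, so that $\xi$ has mean $0$ and its second and third moments equal $2$. For $|\theta|<1/4$, let $x$ move to $y$ with probability $\frac12+\theta\xi$, and let $y$ move to $x$ with probability $\frac12$.

Write $\xi_j$ for the label of $a_{x,j}$, and $\bar\xi=\sum_jw_j\xi_j$. Lemma 1 gives
$$
2\,\mathbb E\rho_{\pi^w}(x)=\mathbb E'\frac{1+\theta\xi_1}{1+\theta\bar\xi}
=1-2\theta^2\Big(w_1-\sum_jw_j^2\Big)+2\theta^3\Big(w_1^2-\sum_jw_j^3\Big)+O(\theta^4).
$$
Since $\rho_E(x)=1/2$, unbiasedness forces both brackets to vanish. Then $\sum_jw_j(w_j-w_1)^2=0$, so every nonzero weight equals $w_1$. ∎

### A.2 Bounding the Average-Reward Regret

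#### A.2.1 Proof of Lemma 2

Take $R_z$, $\Gamma$ and $h$ for the policy $\sigma$. Since $R_z=\sum_{i\ge0}(1+z)^{-i-1}P_\sigma^i$, the strong Markov property gives $R_z(x,u)\le R_z(u,u)$. Hence $\Gamma(x,u)\le\Gamma(u,u)$, and for any reward,
$$
h(x)-h(y)\le\sum_u\big(\Gamma(u,u)-\Gamma(y,u)\big)=\kappa(\sigma)-1.
$$
Stationarity of $\rho_\pi$ gives
$$
\mu_\pi-\mu_\sigma=\sum_{s,a}\rho_\pi(s,a)\big[r(s,a)-\mu_\sigma+Ph(s,a)-h(s)\big].
$$
The bracket vanishes when $a=\sigma(s)$, and otherwise has absolute value at most $\kappa(\sigma)$. Taking the supremum over rewards proves the first claim.

For the second, expand
$$
\det(zI+I-P_\pi)=z\prod_{i\ge2}(z+1-\lambda_i)=Z(\pi)z+Z_2(\pi)z^2+\cdots.
$$
Thus $\kappa=1+Z_2/Z$ whenever $Z>0$. The coefficient $Z_2$ is a sum of principal minors of $I-P_\pi$. Each minor is multi-affine, and is nonnegative because it has the form $\det(I-B)$ with $B$ substochastic. By (3),
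$$
\mathbb E\kappa(\sigma)=1+\frac{\mathbb E'[Z_2(\sigma)\mathbf 1\{Z(\sigma)>0\}]}{Z(\pi_E)}\le1+\frac{Z_2(\pi_E)}{Z(\pi_E)}=\kappa(\pi_E).
$$

Finally, for the expert, the column $\Gamma(\cdot,u)$ has $\rho_E$-mean zero and satisfies (1). Hence $\Gamma(u,u)\le2t(1-\rho_E(u))$, and $\kappa(\pi_E)\le1+2t(S-1)\le2St$. ∎

#### A.2.2 Proof of Lemma 3

Let $\tau_u$ be the expert's hitting time of $u$, and take $h$ for the reward $\mathbf 1\{s=u\}$. Optional stopping and (1) give
$$
\rho_E(u)\,\mathbb E_x\tau_u=h(u)-h(x)\le2t.
$$
By Markov's inequality, a block of $\lceil4t/\rho_E(u)\rceil\le5t/\rho_E(u)$ steps misses $u$ with probability at most $1/2$, from any start. Therefore
$$
\Pr(u\in U)\le2\cdot2^{-n\rho_E(u)/(5t)},
$$
and a union bound proves the first claim.

By Theorem 1(b),
$$
\mathbb E[\rho_\sigma(u)\mathbf 1\{u\in U\}]\le\min\{\rho_E(u),\Pr(u\in U)\}.
$$
If $\rho_E(u)>5t\log_2(n)/n$, the second entry is at most $2/n$. In either case the minimum is at most $5t\log_2(n)/n$. Summing over $u$ proves the second claim. ∎

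#### A.2.3 Proof of Theorem 2

Since $\mathbb E\rho_\sigma=\rho_E$, we have $\operatorname{Reg}(\hat\pi)\le\mathbb E\|\rho_{\hat\pi}-\rho_\sigma\|_{TV}$.

(a) Let $\eta'\ge0$ be the solver's shortfall, so that $\mathbb E\eta'\le\eta$. The policy $\sigma$ earns intrinsic reward $1-\rho_\sigma(U)$, and $\hat r(s,a)=0$ whenever $a\ne\sigma(s)$. Thus
$$
\rho_{\hat\pi}\{(s,a):a\ne\sigma(s)\}\le\rho_\sigma(U)+\eta'.
$$
Lemma 2 now gives
$$
\|\rho_{\hat\pi}-\rho_\sigma\|_{TV}\le\min\{1,\kappa(\sigma)\rho_\sigma(U)\}+\min\{1,\kappa(\sigma)\eta'\}.
$$
The first term vanishes when $U$ is empty, so its mean is at most $c_n$. Also, for any random $Y\ge0$, Cauchy–Schwarz and Lemma 2 give
$$
\mathbb E\min\{1,\kappa(\sigma)Y\}\le\mathbb E\sqrt{\kappa(\sigma)Y}\le\sqrt{2St\,\mathbb EY}.
$$
Apply this with $Y=\eta'$, and with $Y=\rho_\sigma(U)$ using Lemma 3.

(b) When $U$ is empty, the clone equals $\sigma$.

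(c) Choose a deterministic expert by drawing its action independently and uniformly at each state. Let that action follow $Q$, and let every other action stay in place. Use the reward $\mathbf 1\{a=\pi_E(s)\}$.

Given the data, the expert's actions on $U$ remain uniform. With probability at least $(1-1/A)c_n$, the learner therefore errs at some state. By irreducibility its chain then reaches such a state and stays there, earning average reward zero. The expert earns one. The bound holds on average over the instances, and hence for at least one of them. ∎

### A.3 Bounding the Discounted Regret

#### A.3.1 Proof of Lemma 4

Restrict attention to the states and actions that the expert can reach, since $\sigma$ never leaves them. Add a state $\partial$ that is entered on stopping and moves according to $P_0$. The expert's chain is now irreducible. Every policy returns to $\partial$, and the renewal-reward theorem gives $v_\pi(s,a)=\rho_\pi(s,a)/\rho_\pi(\partial)$.

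In the stationary chain, the probability of any given succession of complete episodes ending at time $0$ is $\rho_E(\partial)$ times the product of their probabilities. Given $s_0=\partial$, the past is therefore a sequence of independent expert episodes. By Theorem 1(a) and (b),
$$
\mathbb E[v_\sigma(s,a)\mid s_0=\partial]
=\frac{\mathbb E[v_\sigma(s,a)\rho_\sigma(\partial)]}{\rho_E(\partial)}
=\frac{\rho_E(s,a)}{\rho_E(\partial)}
=v_{\pi_E}(s,a).\qquad\blacksquare
$$

#### A.3.2 Proof of Lemma 5

Let $g(s)$ be the probability that an expert episode from $s$ avoids $u$, so that $g(u)=0$. For $s\ne u$, put
$$
G(s,a)=1-\gamma+\gamma\sum_{s'}P(s'|s,a)g(s').
$$
Then $G(s,a)>0$ and $g(s)=\sum_a\pi_E(a|s)G(s,a)$.

Define a new MDP on the states other than $u$. It starts at $s$ with probability $P_0(s)g(s)/(1-p_u)$. From $(s,a)$ it stops with probability $(1-\gamma)/G(s,a)$, and moves to $s'$ with probability $\gamma P(s'|s,a)g(s')/G(s,a)$. We mark its probabilities and visit counts with tildes.

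For any policy $\pi$ and any episode $\zeta$ avoiding $u$, multiplying these probabilities gives
$$
\Pr\nolimits_\pi(\zeta)=(1-p_u)\,\widetilde{\Pr}_\pi(\zeta)\prod_{(s,a)\in\zeta}\frac{G(s,a)}{g(s)},\tag{5}
$$
where the product counts repeated pairs. Let $\tilde\pi(a|s)=\pi_E(a|s)G(s,a)/g(s)$. Taking $\pi=\pi_E$ in (5) shows that a conditioned expert episode has the law of an episode of $\tilde\pi$ in the new MDP. Lemma 4 therefore gives $\mathbb E\tilde v_{\tilde\sigma}=\tilde v_{\tilde\pi}$.

Now take $\pi=\tilde\sigma$ in (5), sum over $\zeta$, and apply $y\ge1+\log y$ to the product:
$$
\Pr\nolimits_{\tilde\sigma}(\text{avoid }u)\ge(1-p_u)\Big(1+\sum_{s,a}\tilde v_{\tilde\sigma}(s,a)\log\frac{G(s,a)}{g(s)}\Big).
$$
The expectation of the sum is
$$
\sum_s\tilde v_{\tilde\pi}(s)\operatorname{KL}\big(\tilde\pi(\cdot|s)\,\|\,\pi_E(\cdot|s)\big)\ge0,
$$
where $\tilde v_{\tilde\pi}(s)=\sum_a\tilde v_{\tilde\pi}(s,a)$. Hence $\mathbb E\Pr_{\tilde\sigma}(\text{avoid }u)\ge1-p_u$. ∎

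#### A.3.3 Proof of Theorem 3

Precede the dataset by infinitely many independent expert episodes, and let $\sigma$ be the resulting last-action policy. It agrees with $\hat\pi$ outside $U$. Since $d_\pi=(1-\gamma)v_\pi$, Lemma 4 gives $\mathbb Ed_\sigma=d_E$.

Couple an episode of $\hat\pi$ with one of $\sigma$ until they enter $U$. This gives
$$
\operatorname{Reg}_\gamma(\hat\pi)\le\mathbb E\|d_{\hat\pi}-d_\sigma\|_{TV}\le\sum_u\mathbb Ef_u,
$$
where $f_u$ is the probability that an episode of $\hat\pi$ first enters $U$ at $u$. This quantity depends only on $D_E$, and is zero unless $u\in U$.

The event $u\in U$ has probability $(1-p_u)^N$, and we may assume $p_u<1$. Given this event, the $N$ episodes are independent and conditioned to avoid $u$. Precede them, this time, by infinitely many *conditioned* episodes. The resulting policy $\tilde\sigma$ also agrees with $\hat\pi$ outside $U$, so $f_u\le\Pr_{\tilde\sigma}(\text{visit }u)$. Lemma 5 yields
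$$
\mathbb Ef_u\le p_u(1-p_u)^N.
$$
The upper bound follows because $\max_pp(1-p)^N=\beta_N\le1/(eN)$.

For the lower bound, make every state absorbing under every action. Give $S-1$ states initial probability $1/(N+1)$ each, and put the remaining mass on the last state. Draw a deterministic expert uniformly, and reward agreement with it. Each of the $S-1$ states is unseen with probability $(N/(N+1))^N$. At an unseen state, any learner agrees with the expert with probability $1/A$. The regret averaged over experts is thus at least $(1-1/A)(S-1)\beta_N$. ∎

## B Details of the Evaluation

We compute the entry for ordinary cloning. Let $B$ and $C$ count the *stay* and *go* actions in $D_E$, and let $\Delta=\mathbf 1\{s_0=y\}-\mathbf 1\{s_{-n}=y\}$. Then $B+2C=n+\Delta$, and the clone earns
$$
\frac C{B+2C}=\frac12\Big(1-\frac B{n+\Delta}\Big).
$$
The stationary state sequence is reversible. Reversal preserves $B$ and changes the sign of $\Delta$. Averaging over this sign and using $\mathbb EB=n/3$, the expected reward is
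$$
\frac13-\frac{\mathbb E[B\,\mathbf 1\{\Delta\ne0\}]}{2n(n^2-1)}.
$$
Since $B/n\to1/3$ in mean and $\Pr(\Delta\ne0)\to4/9$, this equals $1/3-(2/27+o(1))\,n^{-2}$.
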